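\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Cev}{\mathscr{C}^\infty_{\rm ev}}
\newcommand{\Codd}{\mathscr{C}^\infty_{\rm odd}}

\begin{document}
\title{\bf Sharp Worst-Case Cost of Fast Global $L^1$ Observers\\ for the One-Dimensional Quasilinear Diffusion Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The state of a one-dimensional quasilinear diffusion equation with insulated ends is estimated from its value at one endpoint. The diffusivity is of class $\mathscr{C}^2$ and at least $\mu>0$. No upper bound is imposed on it or on the initial state. It is shown that, for $\mu T\leq 1$, the $L^1$ distance between two classical solutions at time $T$ is at most $\exp(C(\mu T)^{-3})$ times the $L^1(0,T)$ distance between their diffusivity potentials at the sensor, with $C$ universal. A moving-horizon observer therefore attains any rate $\omega\geq\mu$ globally. Its overshoot and its gain from noise on the measured potential are at most $\exp(C(\omega/\mu)^{3/4})$. A smooth diffusivity is then constructed for which the exponents $3$ and $3/4$ cannot be lowered, whatever the observer. The worst-case cost of fast observation is thus larger than the $\exp(C/T)$ of the heat equation.
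\end{abstract}

\section{Introduction}

The equation $z_t=\Psi(z)_{xx}$ describes diffusion at a state-dependent speed, as in radiative heat conduction and filtration \cite{vazquez}. In such models the diffusivity $\Psi'$ is often unbounded. An estimate that is to hold with the same constants for all states should therefore use only a lower bound $\Psi'\geq\mu>0$.

Belhadjoudja and Morris \cite{BM} recently obtained such an estimate. Their observer injects the mismatch in $\Psi(z(1,t))$ at the boundary and converges exponentially in $L^1$, with constants that involve $\Psi$ only through $\mu$. Its guaranteed rate, however, stays below $\mu\pi^2/4$ for every gain. In this paper we ask whether the lower bound $\mu$ alone allows arbitrarily fast estimation, and at what price in overshoot and sensitivity to noise.

For constant diffusivity, the cost of observation in a short time $T$ is of order $\exp(C/T)$ \cite{seidman,guichal}. Carleman estimates \cite{FI} apply to the difference of two solutions of the quasilinear equation, but their constants depend on the size and the derivatives of the diffusivity along these solutions. Accordingly, the controllability theorem of \cite{beceanu} is local. The guarantee for the backstepping observer of \cite{BMback} is local as well. In one dimension, Alessandrini and Escauriaza \cite{AE} remove all regularity assumptions for time-independent coefficients bounded above and below, and Zhu \cite{zhu} uses total positivity to treat bounded space-time potentials. L\"u and Wang \cite{LW} use nodal intervals to control the cubic heat equation for large data. In the last two works the diffusivity is constant. We know of no earlier observability inequality for the quasilinear equation whose constant depends only on $\mu$ and $T$.

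We prove such an inequality, with the constant $\exp(C(\mu T)^{-3})$ for $\mu T\leq1$. It yields an observer with any rate $\omega\geq\mu$, at the cost $\exp(C(\omega/\mu)^{3/4})$. We also prove that both exponents are attained by one smooth, specially constructed diffusivity, with no source term or boundary input. In particular, no bound of the form $\exp(C/T)$ can hold with $C$ depending only on $\mu$.

The obstacle to the upper bound is that the linear equation for the error has a coefficient whose size and regularity are both uncontrolled. We use the two tools of \cite{BM}, namely $L^1$ contraction and the energy of the spatial primitive, but apply them between zeros of the error. An exponentially weighted $L^1$ norm must grow quickly unless mass is lost at these zeros or the error is seen at the sensor. The losses are controlled by a sum of logarithms of the masses between consecutive zeros, and this sum is bounded because only a few of the masses can be significant. For the lower bound, we show that short pulses of very fast diffusion can shield the sensor, and that solutions of the unforced equation can produce any finite number of such pulses.

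\section{Notations}

The norms of functions of $x\in[0,1]$ are written $|\cdot|_{L^p}$ and $|\cdot|_\infty$, and $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(0,1)$. If $g$ has zero mean, $|g|_{-1}$ is the $L^2$ norm of $x\mapsto\int_0^xg$. We abbreviate $z(\cdot,t)$ to $z(t)$ and set $Q_s:=[0,1]\times[0,s]$. The spaces $\mathscr{H}^{2+\beta}$ and $\mathscr{H}^{2+\beta,1+\beta/2}$ are the H\"older spaces of \cite{LSU}. A function of $x$, or of $(x,t)$, is in $\Cev$ (resp., $\Codd$) if its even (resp., odd) $2$-periodic extension in $x$ is infinitely differentiable. Finally, $S_t$ is the Dirichlet heat semigroup on $L^2(0,1)$.

\section{System Description}

We study the system
\[
\Sigma:\left\{
\begin{aligned}
z_t&=\Psi(z)_{xx}, &&x\in[0,1],\ t\geq0,\\
z_x(0,t)&=z_x(1,t)=0,\\
z(x,0)&=z_o(x),
\end{aligned}\right.
\]
with output $y(t):=z(1,t)$. The hypothesis on the diffusivity potential $\Psi$ is that of \cite{BM}.

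\begin{assumption}\label{ass}
$\Psi\in\mathscr{C}^3(\R)$ and $\Psi'\geq\mu$ for some $\mu>0$.
\end{assumption}

We call $z_o$ \emph{admissible} if $z_o\in\mathscr{H}^{2+\beta}([0,1])$ for some $\beta\in(0,1)$ and $z_o'(0)=z_o'(1)=0$.

\begin{proposition}[{\cite[Chapter V, Theorem 7.4]{LSU}}]
Under Assumption \ref{ass}, each admissible $z_o$ gives a unique classical solution of $\Sigma$, which belongs to $\mathscr{H}^{2+\beta,1+\beta/2}(Q_s)$ for all $s>0$.
\end{proposition}

All solutions of $\Sigma$ below are of this kind. They are bounded, by the maximum principle. By parabolic regularity, $z\in\Cev$ if $\Psi\in\mathscr{C}^\infty$ and $z_o\in\Cev$.

\begin{definition}
The \emph{observability constant} $\Gamma_\Psi(T)$ is the least $\Gamma$ such that any two solutions $z,\tilde z$, with outputs $y,\tilde y$, satisfy
\begin{equation}\label{obs}
|z(T)-\tilde z(T)|_{L^1}\leq\Gamma\int_0^T|\Psi(y(t))-\Psi(\tilde y(t))|\,dt.
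\end{equation}
It is $+\infty$ if there is no such $\Gamma$.
\end{definition}

Since $\Sigma$ is time-invariant, $\Gamma_\Psi$ is nonincreasing.

\section{Observer Design}

The quantity injected in \cite{BM} is $\Psi(y)$, and we measure noise on it. The available signal is thus
\[
Y(t)=\Psi(y(t))+\nu(t),\qquad \nu\in L^1_{loc}([0,+\infty)).
\]

\begin{definition}
An \emph{observer} is any rule that produces an estimate $\hat z(t)\in L^1(0,1)$ from an admissible guess $\hat z_o$ and from $Y|_{[0,t]}$. It has \emph{rate} $\omega$ and \emph{cost} $M$ if, for all admissible $z_o,\hat z_o$, all $\nu$ and all $t\geq0$,
\begin{equation}\label{iss}
|z(t)-\hat z(t)|_{L^1}\leq M\left(\exp(-\omega t)|z_o-\hat z_o|_{L^1}+\int_0^t\exp(-\omega(t-s))|\nu(s)|\,ds\right).
\end{equation}
\end{definition}

We use the moving-horizon principle; see \cite{MM}. Given $T>0$, the observer $\hat\Sigma_T$ is defined as follows. For $t<T$, $\hat z$ is the solution of $\Sigma$ starting from $\hat z_o$. For $t\geq T$, assign to each solution $\zeta$ of $\Sigma$ the misfit
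\[
\mathcal J_t(\zeta):=\int_0^T|\Psi(\zeta(1,s))-Y(t-T+s)|\,ds .
\]
If $\inf\mathcal J_t>0$, choose $\zeta$ with $\mathcal J_t(\zeta)\leq2\inf\mathcal J_t$ and set $\hat z(t):=\zeta(T)$. If $\inf\mathcal J_t=0$, let $\hat z(t)$ be the $L^1$ limit of $\zeta_n(T)$ along a minimizing sequence. By \eqref{obs}, this limit exists and is independent of the sequence whenever $\Gamma_\Psi(T)<+\infty$.

\section{$L^1$ Global Observability and Fast Estimation}

This section proves the upper bounds.

\begin{theorem}\label{thm1}
There is a universal constant $C$ such that the following holds under Assumption \ref{ass}.
\begin{itemize}
\item[(i)] For $0<T\leq1/\mu$,
\[
\Gamma_\Psi(T)\leq\exp\left(\frac{C}{(\mu T)^3}\right).
\]
\item[(ii)] For every $T>0$, the observer $\hat\Sigma_T$ is well defined and
\[
|z(t)-\hat z(t)|_{L^1}\leq3\Gamma_\Psi(T)\int_{t-T}^t|\nu(s)|\,ds\qquad\forall t\geq T.
\]
\item[(iii)] If $\omega\geq\mu$ and $T=\mu^{-3/4}\omega^{-1/4}$, then $\hat\Sigma_T$ has rate $\omega$ and cost $\exp\left(C(\omega/\mu)^{3/4}\right)$.
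\end{itemize}
\end{theorem}

\begin{remark}\label{scaling}
Taking $\mu t$ as the time variable replaces $(\Psi,\nu,T,\omega)$ by $(\Psi/\mu,\nu/\mu,\mu T,\omega/\mu)$ and leaves the constants in \eqref{obs} and \eqref{iss} unchanged. We therefore take $\mu=1$ in all proofs.
\end{remark}

\subsection{Preliminary Lemmas}

Let $z,\tilde z$ be two solutions, $e:=z-\tilde z$ and $w:=\Psi(z)-\Psi(\tilde z)$. Then $e_t=w_{xx}$ and $w_x(0,t)=w_x(1,t)=0$. As in \cite[Lemma 1]{BM},
\begin{equation}\label{theta}
w=\theta e,\qquad\theta:=\int_0^1\Psi'(\tilde z+re)\,dr\geq1 .
\end{equation}
The \emph{masses} at time $t$ are the integrals of $|e(t)|$ over the connected components of $\{x\in[0,1]:w(x,t)\neq0\}$. A time is \emph{regular} if all zeros of $w(t)$ are simple. We rely on the following form of Sturm's theorem.

\begin{proposition}[{\cite[Theorem C]{angenent}}]\label{sturm}
Let $u$ be a classical solution of $u_t=Au_{xx}+Bu$ on $\R\times[0,T']$, periodic in $x$, with $u(T')\not\equiv0$. Suppose that $A>0$ and that $A,1/A,A_t,A_x,A_{xx},B$ are bounded. Then the number $Z(t)$ of zeros of $u(t)$ per period is finite for $t>0$. If $u(s)$ has a multiple zero, then $Z(s')>Z(s'')$ whenever $0<s'<s<s''\leq T'$.
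\end{proposition}

In Lemmas \ref{nodal}--\ref{weight} we fix $0<t_0<t_1<t_2$ and assume that $e(t_2)\not\equiv0$. The first lemma describes how the masses evolve.

\begin{lemma}\label{nodal}
On $[t_0,t_2]$, the following properties hold.
\begin{itemize}
\item[(i)] Each $w(t)$ has finitely many zeros, and all but finitely many times are regular.
\item[(ii)] On an interval of regular times, the zeros are $\mathscr{C}^1$ curves $0<x_1<\dots<x_{J-1}<1$, which have limits at the ends of the interval. Every zero in $(0,1)$ at a time $s>t_0$ is the limit of such a curve as $t\uparrow s$.
\item[(iii)] Put $x_0:=0$, $x_J:=1$, $m_j:=\int_{x_{j-1}}^{x_j}|e|\,dx$ and $f_j:=|w_x(x_j,t)|$. At regular times, for $p\in\mathscr{C}^2([0,1])$,
\begin{align}
\dot m_j&=-f_{j-1}-f_j,\label{mass}\\
\frac{d}{dt}\int_0^1p|e|\,dx&=\int_0^1p''|w|\,dx-2\sum_{j=1}^{J-1}p(x_j)f_j-p'(1)|w(1,t)|+p'(0)|w(0,t)|.\label{kato}
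\end{align}
\item[(iv)] For $\varepsilon>0$, let $P_\varepsilon(t)$ be the sum of $\log(1+m/\varepsilon)$ over all masses $m$ at time $t$. Then $P_\varepsilon$ and $t\mapsto|e(t)|_{L^1}$ are nonincreasing.
\end{itemize}
\end{lemma}

\begin{proof}
Extend $z$ and $\tilde z$ evenly and $2$-periodically. Since $\Psi\in\mathscr{C}^3$, the functions $\theta,\theta_t,\theta_x,\theta_{xx}$ are continuous, and
\[
w_t=\theta w_{xx}+(\theta_t/\theta)w .
\]
Apply Proposition \ref{sturm} with $T'$ slightly larger than $t_2$. The zero sets are finite, and at most $Z(t_0/2)$ times in $[t_0,t_2]$ are not regular. This is (i).

At a regular time, $w$ does not vanish at $0$ or $1$, because $w_x$ does. The curves are given by the implicit function theorem. At an end of the time interval, the cluster set of a curve is connected and lies in a finite zero set, so it is a point. If a zero $\bar x\in(0,1)$ of $w(s)$ were not such a limit from below, then $w$ would have a strict sign on some rectangle $[\bar x-r,\bar x+r]\times[s-r,s)$. This contradicts the strong maximum principle, and (ii) follows.

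Since $e$ vanishes at the moving endpoints, two integrations by parts give
\[
\frac{d}{dt}\int_{x_{j-1}}^{x_j}p|e|\,dx=-p(x_{j-1})f_{j-1}-p(x_j)f_j-\Big[p'|w|\Big]_{x_{j-1}}^{x_j}+\int_{x_{j-1}}^{x_j}p''|w|\,dx .
\]
Taking $p=1$ gives \eqref{mass}. Summing over $j$, with $f_0=f_J=0$, gives \eqref{kato}.

By \eqref{mass}, both functions in (iv) are nonincreasing on intervals of regular times, and $|e(t)|_{L^1}$ is continuous. Let $s$ be one of the remaining times. By (ii), the nonzero limits of the masses as $t\uparrow s$ are exactly the masses at $s$, so $P_\varepsilon(s^-)=P_\varepsilon(s)$. The limits as $t\downarrow s$ are sums of disjoint groups of masses at $s$. As $m\mapsto\log(1+m/\varepsilon)$ is subadditive, $P_\varepsilon(s^+)\leq P_\varepsilon(s)$.
\end{proof}

In particular, $|e(t)|_{L^1}$ is nonincreasing on $[0,+\infty)$ for any two solutions. We next show that few masses remain significant after a positive time. The idea that disjoint regions cannot all be wide, so that their energies cannot all decay slowly, goes back to Carleman \cite{carleman}.

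\begin{lemma}\label{count}
Let $m_{(1)}\geq m_{(2)}\geq\cdots$ be the masses at time $t_1$. Then
\[
m_{(n)}\leq2\exp\left(-\frac{(n-1)^2(t_1-t_0)}{9}\right)|e(t_0)|_{L^1}.
\]
\end{lemma}

\begin{proof}
The case $n=1$ follows from Lemma \ref{nodal}(iv). For $n\geq2$, set $\xi_0:=0$ and $\xi_n:=1$, and choose zeros $\xi_1<\dots<\xi_{n-1}$ of $w(t_1)$ in $(0,1)$ that separate the $n$ heaviest components. Follow these zeros backward in time by Lemma \ref{nodal}(ii), and put
\[
\ell_i:=\xi_i-\xi_{i-1},\qquad \mathcal M_i:=\int_{\xi_{i-1}}^{\xi_i}|e|\,dx,\qquad r_i:=-\dot{\mathcal M}_i/\mathcal M_i .
\]
By \eqref{mass}, $r_i\geq0$, so $\mathcal M_i(t)\geq m_{(n)}$ for $t\leq t_1$. Since $e$ is bounded, the $\ell_i$ stay bounded away from zero. The construction can thus be continued through each nonregular time, and it gives continuous curves on $[t_0,t_1]$.

For $1\leq i\leq n-1$, define
\[
H_i(x,t):=\left\{\begin{aligned}
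&\mathcal M_i^{-1}\textstyle\int_{\xi_{i-1}}^x|e|&&\text{on }[\xi_{i-1},\xi_i],\\
&\mathcal M_{i+1}^{-1}\textstyle\int_x^{\xi_{i+1}}|e|&&\text{on }[\xi_i,\xi_{i+1}],\\
&0&&\text{elsewhere},
\end{aligned}\right.
\qquad q_i(t):=\int_0^1H_i^2\,dx.
\]
The function $H_i$ is continuous, takes values in $[0,1]$, and is locally Lipschitz near regular times. For $x\in(x_{j-1},x_j)$ we have $\partial_t\int_{x_{j-1}}^x|e|=|w|_x-f_{j-1}$. Together with \eqref{mass}, this gives
\[
\partial_tH_i\leq\mathcal M_i^{-1}|w|_x+r_iH_i\quad\text{a.e. on }(\xi_{i-1},\xi_i).
\]
Multiply by $H_i$ and integrate by parts, using $H_i(\xi_{i-1},t)=w(\xi_i,t)=0$. Since $|w|\geq|e|$, the Cauchy--Schwarz inequality yields
\[
\int_{\xi_{i-1}}^{\xi_i}\left(H_i\partial_tH_i-r_iH_i^2\right)dx\leq-\frac{1}{\mathcal M_i^2}\int_{\xi_{i-1}}^{\xi_i}|e||w|\,dx\leq-\frac1{\ell_i}.
\]
The interval $(\xi_i,\xi_{i+1})$ is treated symmetrically. Hence
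\[
\dot q_i\leq-\frac2{\ell_i}-\frac2{\ell_{i+1}}+2(r_i+r_{i+1})q_i .
\]
Let $d_i:=\ell_i+\ell_{i+1}+1/n$. Then $q_i+1/n\leq d_i$ and $2/\ell_i+2/\ell_{i+1}\geq8/d_i$, so
\[
\frac{d}{dt}\log(1+nq_i)\leq-\frac8{d_i^2}+2(r_i+r_{i+1}).
\]
Since $\sum_id_i\leq3$, convexity gives $\sum_id_i^{-2}\geq(n-1)^3/9$. Also, $0\leq\sum_i\log(1+nq_i)\leq n\sum_iq_i\leq2n$. Summing over $i$ and integrating in time, we obtain
\[
\frac89(n-1)^3(t_1-t_0)\leq2n+4\sum_{i=1}^n\log\frac{\mathcal M_i(t_0)}{\mathcal M_i(t_1)}\leq2n+4n\log\frac{|e(t_0)|_{L^1}}{m_{(n)}} .
\]
The claim follows from $(n-1)/n\geq1/2$ and $\exp(1/2)<2$.
\end{proof}

The next lemma says that the error can remain hidden from the sensor only if $P_\varepsilon$ is large.

\begin{lemma}\label{weight}
Let $\kappa\geq1$ and $\varepsilon:=\exp(-\kappa)|e(t_2)|_{L^1}$. If
\begin{equation}\label{hidden}
\kappa\int_{t_1}^{t_2}|w(1,t)|\,dt\leq\varepsilon,
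\end{equation}
then $\kappa^2(t_2-t_1)\leq6P_\varepsilon(t_1)+6\kappa$.
\end{lemma}

\begin{proof}
Let $p(x):=\exp(\kappa(x-1))$ and, on $[t_1,t_2]$,
\[
W(t):=\int_0^1p|e|\,dx,\qquad U(t):=W(t)+\varepsilon+\kappa\int_{t_1}^t|w(1,s)|\,ds .
\]
Since $|e(t)|_{L^1}$ is nonincreasing, $W\geq\varepsilon$. Hence $2\varepsilon\leq U\leq3W$ by \eqref{hidden}.

The weight $p$ is increasing and at most $1$, and the mass $m_{j+1}$ lies to the right of $x_j$. Therefore $p(x_j)(m_{j+1}+\varepsilon)\leq W+\varepsilon$. Moreover, $f_j\leq-\dot m_{j+1}$ by \eqref{mass}. At regular times, it follows that
\[
\sum_{j=1}^{J-1}p(x_j)f_j\leq(W+\varepsilon)\sum_{j=1}^{J-1}\frac{-\dot m_{j+1}}{m_{j+1}+\varepsilon}\leq-U\dot P_\varepsilon .
\]
Inserting this in \eqref{kato} and using $|w|\geq|e|$, we get
\[
\dot U\geq\kappa^2W+2U\dot P_\varepsilon\geq\left(\frac{\kappa^2}3+2\dot P_\varepsilon\right)U .
\]
The function $U$ is continuous, and $P_\varepsilon$ is nonnegative and nonincreasing. Thus
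\[
\frac{\kappa^2}{3}(t_2-t_1)\leq2P_\varepsilon(t_1)+\log\frac{U(t_2)}{U(t_1)} .
\]
Finally, $U(t_2)\leq3|e(t_2)|_{L^1}=3\exp(\kappa)\varepsilon$, so the logarithm is at most $\kappa+\log(3/2)\leq2\kappa$.
\end{proof}

Lemmas \ref{count} and \ref{weight} combine into an interpolation inequality.

\begin{lemma}\label{interp}
Let $C_0:=2\cdot10^5$. For any two solutions, any $t_0>0$ and any $\tau\in(0,1]$,
\[
|e(t_0+2\tau)|_{L^1}^2\leq\exp(2C_0\tau^{-3})\,|e(t_0)|_{L^1}\int_{t_0}^{t_0+2\tau}|w(1,t)|\,dt .
\]
\end{lemma}

\begin{proof}
Put $t_1:=t_0+\tau$ and $t_2:=t_0+2\tau$. We may assume that $e(t_2)\not\equiv0$. Set
\[
L:=\log\frac{|e(t_0)|_{L^1}}{|e(t_2)|_{L^1}}\geq0,\qquad\kappa:=\frac L2+\frac{C_0}{\tau^3},
\]
and take $\varepsilon$ as in Lemma \ref{weight}. Since $\log2+L+\kappa\leq4\kappa$, Lemma \ref{count} gives
\[
P_\varepsilon(t_1)\leq\sum_{k\geq0}\log\left(1+\exp(4\kappa-k^2\tau/9)\right).
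\]
There are at most $10\sqrt{\kappa/\tau}$ terms with $k\leq9\sqrt{\kappa/\tau}$, and each is at most $5\kappa$. Each other term is at most $\exp(-k^2\tau/18)$, and these sum to at most $4\tau^{-1/2}$. Hence $P_\varepsilon(t_1)\leq54\kappa^{3/2}\tau^{-1/2}$.

If \eqref{hidden} held, Lemma \ref{weight} would give $\kappa^2\tau\leq330\kappa^{3/2}\tau^{-1/2}$, that is, $\kappa\leq330^2\tau^{-3}$. This contradicts $\kappa\geq C_0\tau^{-3}$. Consequently,
\[
|e(t_2)|_{L^1}<\kappa\exp(\kappa)\int_{t_1}^{t_2}|w(1,t)|\,dt .
\]
It remains to use $\kappa\exp(\kappa)\leq\exp(2\kappa)=\exp(2C_0\tau^{-3})\exp(L)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}

To prove (i), we iterate along a geometric sequence of times, as in \cite{LR,PW}. Let $T\leq1$ and $O:=\int_0^T|w(1,t)|\,dt$. Put $s_k:=(9/10)^kT$ and $\tau_k:=s_k/20$, so that $s_k=s_{k+1}+2\tau_k$. If $O=0$, Lemma \ref{interp} gives $e(T)=0$. Otherwise, it gives
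\[
\frac{|e(s_k)|_{L^1}}{O}\leq\exp(C_0\tau_k^{-3})\left(\frac{|e(s_{k+1})|_{L^1}}{O}\right)^{1/2}.
\]
Hence, for every $n$,
\[
\frac{|e(T)|_{L^1}}{O}\leq\exp\left(\frac{20^3C_0}{T^3}\sum_{k\geq0}\left(\frac{500}{729}\right)^k\right)\left(\frac{|e(0)|_{L^1}}{O}\right)^{2^{-n}}.
\]
Letting $n\to+\infty$ proves (i).

By monotonicity, $\Gamma_\Psi(T)$ is now finite for all $T>0$, so $\hat\Sigma_T$ is well defined. The solution $z(\cdot,t-T+\cdot)$ has misfit $\mathcal N:=\int_{t-T}^t|\nu|\,ds$, so $\inf\mathcal J_t\leq\mathcal N$. By \eqref{obs}, every solution $\zeta$ satisfies
\[
|z(t)-\zeta(T)|_{L^1}\leq\Gamma_\Psi(T)\left(\mathcal N+\mathcal J_t(\zeta)\right).
\]
This gives (ii) in both cases of the definition of $\hat z(t)$.

For $t<T$, the estimation error is at most $|z_o-\hat z_o|_{L^1}$, by contraction. Together with (ii), this gives \eqref{iss} with $M=\exp(\omega T)\max\{1,3\Gamma_\Psi(T)\}$. For $T=\omega^{-1/4}$ we have $\omega T=T^{-3}=\omega^{3/4}\geq1$, and (iii) follows after enlarging $C$. \qed

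\section{Example Attaining the Bounds}

We now construct a diffusivity for which the exponents in Theorem \ref{thm1} are exact.

\begin{theorem}\label{thm2}
There is a universal constant $c>0$ with the following property. For each $\mu>0$, there exists $\Psi_\star\in\mathscr{C}^\infty(\R)$ with $\Psi_\star'\geq\mu$ such that
\begin{itemize}
\item[(i)] $\Gamma_{\Psi_\star}(T)\geq\exp\left(c(\mu T)^{-3}\right)$ for all $0<T\leq c/\mu$;
\item[(ii)] if an observer for $\Sigma$ with $\Psi=\Psi_\star$ has rate $\omega\geq\mu/c$ and cost $M$, then $M\geq\exp\left(c(\omega/\mu)^{3/4}\right)$.
\end{itemize}
\end{theorem}

\subsection{A Linear Model}

Let $a:=1/4$ and $b:=1/2$. Let $\Pi$ be the orthogonal projection of $L^2(0,1)$ that replaces a function on $[a,b]$ by its mean over $[a,b]$ and leaves it unchanged elsewhere. It describes the effect, on the primitive of the error, of a pulse of infinite diffusivity on $[a,b]$. We first show that $N$ such pulses shield the sensor.

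\begin{lemma}\label{model}
Let $T\in(0,1]$, let $N\geq1$ be an integer, and put $\delta:=T/N$. There is $F_0\in H_0^1(0,1)$, supported in $[0,a]$, with $|F_0|_{L^2}=1$ and $|F_0'|_{L^2}\leq8\pi N$, such that the functions $F_k:=(\Pi S_\delta)^kF_0$ satisfy
\begin{gather}
|F_N|_{L^2}\geq\exp(-64\pi^2N^2T),\label{survive}\\
\sum_{k=0}^{N-1}\int_0^\delta\!\!\int_{3/4}^1|(S_tF_k)_x|\,dx\,dt\leq C_1N\exp\left(-\frac{N}{64T}\right),\label{shield}
\end{gather}
where $C_1$ is universal.
\end{lemma}

\begin{proof}
Take $F_0$ in the span of the functions $\sin(4j\pi x)\mathbf 1_{[0,a]}$, $1\leq j\leq N+1$. Then $|F_0'|_{L^2}\leq8\pi N|F_0|_{L^2}$. Define $G$ as follows. It starts from $G(x,0):=-\int_x^1F_0$ and obeys the Neumann heat equation between the times $k\delta$. At each time $k\delta$, $k\geq1$, it is replaced on $[a,b]$ by its affine interpolant. Then $G_x(k\delta+t)=S_tF_k$ for $0\leq t<\delta$.

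Since $G$ is linear in $F_0$, we can choose $F_0$ of unit norm such that
\[
G(a,k\delta)=0,\qquad k=1,\dots,N.
\]
By the maximum principle, $|G|\leq1$. Let $g_k$ be the maximum of $|G(k\delta)|$ on $[a,1]$ after the replacement, so that $g_0=0$. Let $\varrho:=\exp(-1/(64\delta))$.

The interval $[b,1]$ is at distance $1/4$ from $[-a,a]+2\mathbb Z$. For $t\leq\delta$, the heat kernel of the line has mass at most $\varrho$ outside $[-1/4,1/4]$. Hence $|G|\leq g_k+\varrho$ on $[b,1]\times[k\delta,(k+1)\delta]$. The next interpolant vanishes at $a$, so $g_{k+1}\leq g_k+\varrho$. It follows that $|G|\leq N\varrho$ on $[b,1]\times[0,T]$.

The replacements do not alter $G$ on $[b,1]$. After reflection at $x=1$ and extension by zero to $t<0$, $G$ therefore solves the heat equation on $(1/2,3/2)\times(-\infty,T)$. Interior estimates give $|G_{xx}|\leq C_1N\varrho$ for $x\in[3/4,1]$, which implies \eqref{shield}.

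Finally, $\Pi F_0=F_0$, and $A:=\Pi S_\delta\Pi$ is self-adjoint and nonnegative. Jensen's inequality, applied to the spectral measures of $A$ and of the Dirichlet Laplacian, gives
\[
|F_N|_{L^2}\geq\langle A^NF_0,F_0\rangle\geq\langle S_\delta F_0,F_0\rangle^N\geq\exp\left(-T|F_0'|_{L^2}^2\right).\qedhere
\]
\end{proof}

\begin{remark}
The gap $N/(64T)-64\pi^2N^2T$ between the two exponents is largest when $N$ is a small multiple of $T^{-2}$. It is then of order $T^{-3}$.
\end{remark}

\subsection{Realization of the Model by Solutions of $\Sigma$}

A \emph{reference pair} $(\Psi,z)$ consists of a potential $\Psi\in\mathscr{C}^\infty(\R)$, with $\Psi'\geq1$ and $\Psi'-1$ compactly supported, and a solution $z\in\Cev$ of $\Sigma$ with zero mean. In particular, $\Psi'$ is bounded and Lipschitz, and $\Psi-\mathrm{id}$ is bounded. For $\theta\in\Cev$ with $\theta\geq1$, and $F\in L^2(0,1)$, consider
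\[
\Sigma_\theta:\qquad E_t=(\theta E_x)_x,\qquad E(0,t)=E(1,t)=0,\qquad E(\cdot,0)=F .
\]
For $\theta=\Psi'(z)$, this is the linearization of $\Sigma$ along $z$, written for the primitive. Its solution satisfies
\begin{equation}\label{energy}
|E(s)|_{L^2}^2+2\iint_{Q_s}\theta E_x^2=|F|_{L^2}^2 .
\end{equation}
If $F\in\Codd$, then $E\in\Codd$ and $|E_x(t)|_{L^1}\leq|F'|_{L^1}$. Indeed, $E_x$ is a periodic solution of $v_t=(\theta v)_{xx}$, an equation that preserves positivity and mass.

We need two continuity properties.

\begin{lemma}\label{cont}
Let $s\geq0$.
\begin{itemize}
\item[(i)] Any two reference pairs $(\Psi,z)$ and $(\tilde\Psi,\tilde z)$ satisfy
\[
|z(s)-\tilde z(s)|_{-1}^2+\iint_{Q_s}(z-\tilde z)^2\leq|z_o-\tilde z_o|_{-1}^2+s\sup_\R|\Psi-\tilde\Psi|^2 .
\]
\item[(ii)] Let $E_n$ and $E$ solve $\Sigma_{\theta_n}$ and $\Sigma_\theta$, starting from $F_n$ and $F$. If $\theta_n\to\theta$ in $L^1(Q_s)$ and $F_n\to F$ in $L^2$, then $E_n(s)\to E(s)$ in $L^2$ and $\theta_nE_{n,x}\to\theta E_x$ in $L^1(Q_s)$.
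\end{itemize}
\end{lemma}

\begin{proof}
For (i), integrate in time the inequality
\[
\frac{d}{dt}|z-\tilde z|_{-1}^2=-2\langle z-\tilde z,\Psi(z)-\tilde\Psi(\tilde z)\rangle\leq-|z-\tilde z|_{L^2}^2+\sup_\R|\Psi-\tilde\Psi|^2 .
\]
For (ii), \eqref{energy} gives $|E_n(s)|_{L^2}\leq|F_n|_{L^2}$ and $\iint_{Q_s}|\theta_nE_{n,x}|\leq(\iint_{Q_s}\theta_n)^{1/2}|F_n|_{L^2}$. These bounds are uniform in $n$. By linearity and density, we may therefore assume that $F_n=F\in\Codd$, so that $E_x$ is bounded. The difference $D:=E_n-E$ solves $D_t=(\theta_nD_x+(\theta_n-\theta)E_x)_x$. Hence
\[
|D(s)|_{L^2}^2+\iint_{Q_s}\theta_nD_x^2\leq\iint_{Q_s}\frac{(\theta_n-\theta)^2}{\theta_n}E_x^2\leq\max_{Q_s}(\theta E_x^2)\iint_{Q_s}|\theta_n-\theta|\to0 .
\]
By the Cauchy--Schwarz inequality, $\theta_nD_x+(\theta_n-\theta)E_x\to0$ in $L^1(Q_s)$.
\end{proof}

\begin{definition}
Fix $\alpha>0$. A triple $(F,s,\gamma)$ is \emph{realized} by a reference pair $(\Psi,z)$ if the solution of $\Sigma_\theta$ with $\theta=\Psi'(z)$, starting from $F$, satisfies
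\begin{equation}\label{real}
|E(s)|_{L^2}>\alpha,\qquad\int_0^s\!\!\int_{3/4}^1|\theta E_x|\,dx\,dt<\gamma .
\end{equation}
The triple is \emph{realizable} if there is such a pair.
\end{definition}

By Lemma \ref{cont}, \eqref{real} persists under small changes of $F$ in $L^2$ and of $z_o$ in $|\cdot|_{-1}$. It also persists when $s$ is decreased.

We build the reference pair backward in time, one stage of the model after another. To insert a stage of heat flow, we add a large, rapidly decaying oscillation. It keeps the state, on most of the domain, in the range where $\Psi'=1$.

\begin{lemma}\label{heat}
Let $F\in L^2(0,1)$ and $\delta>0$. If $(S_\delta F,s,\gamma)$ is realizable, then so is
\[
\left(F,\ s+\delta,\ \gamma+\int_0^\delta\!\!\int_{3/4}^1|(S_tF)_x|\,dx\,dt\right).
\]
\end{lemma}

\begin{proof}
Let $(\Psi,z)$ realize the first triple. We may assume that $z_o$ is a finite combination of the functions $\cos(j\pi x)$, $j\geq1$. The Neumann heat equation then has a zero-mean solution $\zeta\in\Cev$ with $\zeta(\delta)=z_o$. Put
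\[
\zeta_n(x,t):=\zeta(x,t)+\exp\left(n^2\pi^2(\delta-t)\right)\cos(n\pi x),
\]
and let $z_n$ solve $\Sigma$ starting from $\zeta_n(0)$. The function $\psi:=\Psi-\mathrm{id}$ equals constants $\psi_\pm$ near $\pm\infty$.

By Lemma \ref{cont}(i) with $\tilde\Psi=\mathrm{id}$, the sequence $z_n-\zeta_n$ is bounded in $L^2(Q_\delta)$. On $Q_\delta$, the product $\zeta_n\sign(\cos(n\pi x))$ tends to $+\infty$ in measure, and hence so does $z_n\sign(\cos(n\pi x))$. Therefore $\Psi'(z_n)\to1$ in $L^1(Q_\delta)$, and $\psi(z_n)$ tends weakly in $L^2(Q_\delta)$ to the constant $(\psi_++\psi_-)/2$.

For $j\geq1$, the coefficient $v_{n,j}:=\langle z_n(\delta)-\zeta_n(\delta),\cos(j\pi\cdot)\rangle$ is given by
\[
v_{n,j}=-j^2\pi^2\int_0^\delta\exp\left(-j^2\pi^2(\delta-t)\right)\langle\psi(z_n(t)),\cos(j\pi\cdot)\rangle\,dt .
\]
It is bounded by $\sup|\psi|$ and tends to zero as $n\to+\infty$. By dominated convergence,
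\[
|z_n(\delta)-\zeta_n(\delta)|_{-1}^2=2\sum_{j\geq1}\frac{v_{n,j}^2}{j^2\pi^2}\to0 .
\]
Since $|\cos(n\pi\cdot)|_{-1}\to0$, we get $|z_n(\delta)-z_o|_{-1}\to0$. By Lemma \ref{cont}(i), $\Psi'(z_n(\cdot,\delta+\cdot))\to\Psi'(z)$ in $L^1(Q_s)$. Applying Lemma \ref{cont}(ii) on $[0,\delta]$ and then on $[\delta,\delta+s]$, we find that $(\Psi,z_n)$ realizes the second triple for large $n$.
\end{proof}

To insert a pulse, we start from a state that is constant on $[a,b]$ and add to the diffusivity a tall, very narrow peak at that value.

\begin{lemma}\label{peak}
Let $(\Psi,z)$ be a reference pair, $s\geq0$ and $0<\varepsilon<1/30$. There are a reference pair $(\tilde\Psi,\tilde z)$, a time $t_*\in(0,\varepsilon)$ and a number $K\geq t_*^{-2}$ such that $\tilde\theta:=\tilde\Psi'(\tilde z)$ satisfies
\begin{itemize}
\item[(a)] $\tilde\theta=1$ for $x\notin[a-4\varepsilon,b+4\varepsilon]$ and $0\leq t\leq t_*$;
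\item[(b)] $\tilde\theta=K$ on $[a+3\varepsilon,b-3\varepsilon]\times[0,K^{-1/2}]$;
\item[(c)] $\iint_{Q_s}|\tilde\theta(x,t_*+t)-\Psi'(z(x,t))|\,dx\,dt\leq\varepsilon$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: the initial condition.} Choose $z_*>0$ such that $\Psi'=1$ on $[z_*-2,z_*+2]$. Let $\phi$ be smooth and nonincreasing, equal to $z_*+1$ on $[0,a-\varepsilon]$, to $z_*$ on $[a,b]$, and to $z_*-1$ on $[b+\varepsilon,1]$. Put $I:=(a-4\varepsilon,a-3\varepsilon)$, and let $\sigma\in(0,\varepsilon)$.

Consider the states reached at time $\sigma$ by the Neumann heat equation from the zero-mean data $\phi+f$, with $f\in\mathscr{C}_c^\infty(I)$. Their primitives form a translate of $S_\sigma\mathscr{C}_c^\infty(I)$. This space is dense in $L^2$: if $g$ is orthogonal to it, then the analytic function $S_\sigma g$ vanishes on $I$, so $g=0$. We can thus choose $f$ so that the state reached is within $\sigma$ of $z_o$ in $|\cdot|_{-1}$.

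Let $\zeta$ solve $\Sigma$, with potential $\Psi$, starting from $\phi+f$. Two applications of Lemma \ref{cont}(i) give
\[
\|\zeta(\cdot,\sigma+\cdot)-z\|_{L^2(Q_s)}\leq|\zeta(\sigma)-z_o|_{-1}\leq\sigma+\sqrt\sigma\,\sup_\R|\Psi-\mathrm{id}| .
\]
This bound does not depend on $f$. Since $\Psi'$ is bounded and Lipschitz, and $z$ is uniformly continuous on $Q_s$, we can fix $\sigma$ so small that
\begin{equation}\label{shift}
\iint_{Q_s}|\Psi'(\zeta(x,t'+t))-\Psi'(z(x,t))|\,dx\,dt\leq\varepsilon/2\qquad\forall t'\in[0,\sigma].
\end{equation}
Then fix $t_*\in(0,\sigma)$ such that $|\zeta(t)-\zeta(0)|_\infty\leq1/4$ for $t\leq t_*$. In the rest of the proof, $K$ is sufficiently large and $C$ denotes constants independent of $K$.

\emph{Step 2: the potential, and property (a).} Let $\eta:=\exp(-K^{1/5})$. Choose a smooth $\tilde\Psi$ with $\tilde\Psi(z_*)=\Psi(z_*)$, $1\leq\tilde\Psi'\leq K$, and
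\[
\tilde\Psi'(r)=K\ \text{ if }|r-z_*|\leq\eta,\qquad\tilde\Psi'(r)=\Psi'(r)\ \text{ if }|r-z_*|\geq\eta+\eta/K .
\]
Let $\tilde z$ be the corresponding solution starting from $\phi+f$. As $|\tilde\Psi-\Psi|\leq2K\eta$, Lemma \ref{cont}(i) gives $|\tilde z(t)-\zeta(t)|_{-1}\leq CK\eta$ for $t\leq s+1$. The flux $\tilde\theta\tilde z_x$ solves $\Sigma_{\tilde\theta}$, so the maximum principle gives $|\tilde z_x|\leq CK$.

A smooth function $g$ with zero mean satisfies $|g|_\infty^2\leq2|g|_{L^2}|g'|_\infty$ and $|g|_{L^2}^2\leq|g|_{-1}|g'|_\infty$. Consequently,
\begin{equation}\label{close}
|\tilde z-\zeta|\leq CK\eta^{1/4}\quad\text{on }Q_{s+1}.
\end{equation}
In particular, $|\tilde z(t)-\tilde z(0)|_\infty\leq1/2$ for $t\leq t_*$. On the set in (a) we thus have $1/2\leq|\tilde z-z_*|\leq3/2$, which proves (a).

\emph{Step 3: property (b).} The function $u:=\tilde\Psi(\tilde z)-\tilde\Psi(z_*)$ solves $u_t=\tilde\theta u_{xx}$. On the rectangle $\mathcal R:=[a-\varepsilon,b+\varepsilon]\times[0,K^{-1/2}]$ we have $|\tilde z-z_*|\leq3/2$. Hence, on $\mathcal R$, $|u|<2$, and $\tilde\theta=1$ wherever $|u|\geq(K+1)\eta$. Also, $u(b+\varepsilon,t)<0$, and $u(x,0)\leq0$ for $x\geq a$. Define
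\[
\bar u:=K\eta\left(1+(a+2\varepsilon)^2-x^2\right)+B,\qquad B:=2\exp\left(K^{1/4}(a-x)+K^{1/2}t\right).
\]
Then $u<\bar u$ on the parabolic boundary of $\mathcal R$. At a first point of contact we would have $\bar u_t\leq\tilde\theta\bar u_{xx}$, that is,
\begin{equation}\label{contact}
K^{1/2}B\leq\tilde\theta\left(K^{1/2}B-2K\eta\right).
\end{equation}
If $x\leq a+\varepsilon$ at that point, then $u=\bar u\geq K\eta(1+\varepsilon/2)\geq(K+1)\eta$. So $\tilde\theta=1$, and \eqref{contact} fails. If $x\geq a+\varepsilon$, then $B\leq2\exp(1-\varepsilon K^{1/4})\leq\eta$. The right-hand side of \eqref{contact} is then negative, and \eqref{contact} fails again.

Thus $u<\bar u$ on $\mathcal R$. For $x\geq a+3\varepsilon$, this gives $u\leq K\eta(1-\varepsilon/2)+\eta\leq K\eta$. The same argument applied to $-u(a+b-x,t)$ gives $u\geq-K\eta$ for $x\leq b-3\varepsilon$. Since $|u|\leq K\eta$ means $|\tilde z-z_*|\leq\eta$, (b) follows.

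\emph{Step 4: property (c).} Where $|\zeta-z_*|<2$ and $t>0$, the periodic extension of $\zeta$ solves the heat equation, so it is analytic in $x$. For fixed $t>0$, the set of points at which $\zeta(t)-z_*$ vanishes to infinite order is therefore open and closed. It is empty, because $\zeta(t)$ has zero mean and $z_*>0$.

Let $Q:=[0,1]\times[t_*,t_*+s]$. The compact set $Q\cap\{\zeta=z_*\}$ is thus covered by finitely many open rectangles, on each of which $|\partial_x^j\zeta|$ has a positive lower bound for some $j\geq1$. We use the elementary sublevel estimate (see \cite{CCW}): if $|g^{(j)}|\geq\lambda>0$ on an interval, then $\{|g|\leq r\}$ has measure at most $C_j(r/\lambda)^{1/j}$. It provides $\rho>0$ such that $Q\cap\{|\zeta-z_*|\leq r\}$ has measure at most $Cr^\rho$ for small $r$.

By \eqref{close}, $\tilde\Psi'(\tilde z)$ differs from $\Psi'(\tilde z)$ only where $|\zeta-z_*|\leq CK\eta^{1/4}$. Hence
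\[
\iint_Q|\tilde\theta-\Psi'(\zeta)|\leq CK\left(K\eta^{1/4}\right)^\rho+CK\eta^{1/4}.
\]
The right-hand side tends to zero as $K\to+\infty$. With \eqref{shift}, this proves (c).
\end{proof}

It remains to check that these pulses act as $\Pi$.

\begin{lemma}\label{pulse}
Let $F\in\Codd$. If $(\Pi F,s,\gamma)$ is realizable, then so is $(F,s,\gamma)$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{peak} to a realizing pair, with $\varepsilon_n\to0$. Denote the resulting coefficients, times and heights by $\theta_n$, $t_n$ and $K_n$. Let $E_n$ solve $\Sigma_{\theta_n}$ starting from $F$. We claim that
\begin{equation}\label{weak}
\sup_{t\leq t_n}|\langle E_n(t)-F,g\rangle|\to0\quad\text{for every $g$ in the range of $\Pi$}.
\end{equation}
By density and \eqref{energy}, it suffices to take $g\in\mathscr{C}_c^\infty(0,1)$ constant near $[a,b]$. For large $n$, (a) gives $\theta_n=1$ on the support of $g'$ up to time $t_n$. The equation and \eqref{energy} then bound the supremum by $\sqrt{t_n}|F|_{L^2}|g'|_{L^2}$, which proves the claim.

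By (b) and \eqref{energy}, there is a time $t_n'\leq K_n^{-1/2}\leq t_n$ such that
\[
\int_{a+3\varepsilon_n}^{b-3\varepsilon_n}E_{n,x}(x,t_n')^2\,dx\leq K_n^{-1/2}|F|_{L^2}^2\to0 .
\]
Since $|E_{n,x}(t_n')|_{L^1}\leq|F'|_{L^1}$, the sequence $E_n(t_n')$ is relatively compact in $L^2$. Each limit point is constant on $(a,b)$, so it equals $\Pi F$ by \eqref{weak}. It follows that
\[
|E_n(t_n)|_{L^2}\leq|E_n(t_n')|_{L^2}\to|\Pi F|_{L^2}.
\]
As \eqref{weak} also gives $\langle E_n(t_n),\Pi F\rangle\to|\Pi F|_{L^2}^2$, we conclude that $E_n(t_n)\to\Pi F$ in $L^2$.

By (a), the time interval $[0,t_n]$ contributes at most $t_n|F'|_{L^1}$ to the integral in \eqref{real}. By (c) and Lemma \ref{cont}(ii), the triple $(F,t_n+s,\gamma)$ is therefore realizable for large $n$. Hence so is $(F,s,\gamma)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}

We first treat a single small horizon $T$. Apply Lemma \ref{model} with $N:=\lfloor10^{-5}T^{-2}\rfloor\geq1$, so that $64\pi^2N^2T\leq N/(128T)$. Set
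\[
\alpha:=\frac12\exp\left(-\frac N{128T}\right),\qquad\gamma_0:=N\exp\left(-\frac N{64T}\right),\qquad\gamma:=(C_1+1)\gamma_0 .
\]
By \eqref{survive}, every reference pair realizes $(F_N,0,\gamma_0)$. We have $F_{k+1}=\Pi S_\delta F_k$ and $S_\delta F_k\in\Codd$. We can therefore apply Lemma \ref{pulse} and then Lemma \ref{heat}, successively for $k=N-1,\dots,0$. In view of \eqref{shield}, some pair $(\Psi,z)$ realizes $(F_0,T,\gamma)$. By density, it also realizes $(F,T,\gamma)$ for some $F\in\mathscr{C}_c^\infty(0,a)$ with $|F'|_{L^2}\leq9\pi N$.

For $h>0$, let $z^h$ solve $\Sigma$ starting from $z_o+hF'$. Put $e:=z^h-z$, and write $w:=\Psi(z^h)-\Psi(z)=\theta^he$ as in \eqref{theta}. Then $h^{-1}\int_0^xe$ solves $\Sigma_{\theta^h}$ starting from $F$. By Lemma \ref{cont}(i), $\theta^h\to\Psi'(z)$ in $L^1(Q_T)$ as $h\to0$. For small $h$, Lemma \ref{cont}(ii) thus gives
\[
|e(T)|_{L^1}\geq|e(T)|_{-1}>h\alpha,\qquad\int_0^T\!\!\int_{3/4}^1|w|\,dx\,dt<h\gamma .
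\]
Moreover, $|e(0)|_{L^1}\leq9\pi Nh$. Now integrate \eqref{kato} over $[t_0,T]$ with $p(x)=\max\{x-3/4,0\}^3$, and let $t_0\to0$. Since $p\,e(0)=0$, $p'(1)=3/16$ and $p''\leq3/2$, we obtain
\[
\int_0^T|w(1,t)|\,dt\leq8\int_0^T\!\!\int_{3/4}^1|w|\,dx\,dt<8h\gamma .
\]
By the choice of $N$, there are universal constants $c_0,T_0\in(0,1]$ such that, for every $T\leq T_0$, these two solutions satisfy $e(T)\not\equiv0$ and
\begin{equation}\label{pair}
\int_0^T|w(1,t)|\,dt\leq\exp(-c_0T^{-3})|e(T)|_{L^1},\qquad|e(0)|_{L^1}\leq\exp(T^{-3})|e(T)|_{L^1}.
\end{equation}

Next, we merge the examples for the horizons $T_j:=2^{-j}T_0$, $j\geq0$. Let $\Psi_j$ be the potential obtained for $T_j$. Let $I_j$ be a compact interval containing the support of $\Psi_j'-1$ and the values of both solutions. Adding a constant to the solutions, and translating $\Psi_j$ accordingly, preserves \eqref{pair}. We may therefore assume that the $I_j$ are disjoint and tend to $+\infty$. Let $\Psi_\star$ be a primitive of
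\[
1+\sum_{j\geq0}(\Psi_j'-1).
\]
It is smooth, $\Psi_\star'\geq1$, and $\Psi_\star-\Psi_j$ is constant on $I_j$. All the pairs of solutions thus solve $\Sigma$ with the same potential $\Psi_\star$. For $T_{j+1}<T\leq T_j$, we get
\[
\Gamma_{\Psi_\star}(T)\geq\Gamma_{\Psi_\star}(T_j)\geq\exp(c_0T_j^{-3})\geq\exp(c_0T^{-3}/8),
\]
which is (i).

Finally, consider an observer with rate $\omega\geq2T_0^{-4}$ and cost $M$. Choose $j$ with $2T_j^{-4}\leq\omega<32T_j^{-4}$, and let $z,z^h$ be the solutions constructed for $T_j$. Supply the observer with the guess $z_o$ and the signal $Y=\Psi_\star(z(1,\cdot))$. Inequality \eqref{iss}, with true state $z$ and $\nu=0$, forces $\hat z=z$. The same data arise from the true state $z^h$ with $\nu=-w(1,\cdot)$. Applying \eqref{iss} to that case at time $T_j$, and using \eqref{pair}, we find
\[
1\leq M\left(\exp(T_j^{-3}-\omega T_j)+\exp(-c_0T_j^{-3})\right)\leq2M\exp(-c_0T_j^{-3}).
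\]
Since $T_j^{-3}>(\omega/32)^{3/4}$, (ii) follows for a sufficiently small $c$. \qed

\section{Conclusion and Perspectives}

For the one-dimensional quasilinear diffusion equation under Assumption \ref{ass}, a lower bound on the diffusivity suffices for global $L^1$ estimation at any rate. The ceiling $\mu\pi^2/4$ in \cite{BM} thus comes from the particular observer. The worst-case price of exceeding it is determined up to constants in the exponent: for small $\mu T$ and large $\omega/\mu$, the logarithm of the observability constant is of order $(\mu T)^{-3}$, and that of the best cost is of order $(\omega/\mu)^{3/4}$.

Some questions are left open. The observer $\hat\Sigma_T$ requires a nonconvex minimization, and our constants are far from optimized, so an output-injection observer with the same guarantees would be valuable. Also, the diffusivity of Theorem \ref{thm2} has infinitely many narrow peaks. We do not know the correct exponent for power-like laws such as $\Psi'(z)=(1+z^2)^{5/4}$, the example of \cite{BM}, for which Theorem \ref{thm1} gives only an upper bound.

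\end{document}
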